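# Uniform Sparse Recovery in Bounded Orthonormal Systems by Averaging

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note gives a short proof of the uniform recovery theorem for random sampling in bounded orthonormal systems, and of the restricted isometry estimate behind it. The squared modulus of a function with a sparse expansion is written exactly in terms of averages over a fixed finite family. A union bound over that family then proves the theorem. The only result used without proof is Hoeffding's inequality. The number of samples obtained is of order $\delta^{-2}K^2s\,(\ln^2(2s)\ln(2N)+\ln(\varepsilon^{-1}))$.

**Keywords.** compressive sensing, $\ell_1$-minimization, bounded orthonormal systems, restricted isometry property, unbiased estimation.

**AMS classification.** 15B52, 60B20, 60E15, 94A12, 94A20.

## 1 Introduction

A function with few nonzero coefficients in a uniformly bounded orthonormal system is determined by a small number of randomly placed samples, and $\ell_1$-minimization finds it. A single draw of the sampling points works for all such functions, and the reconstruction tolerates noise and deviations from sparsity. This is the main theorem of Rauhut's lecture notes [12, Theorem 4.4], which build on work of E. Candès and T. Tao [6] and of M. Rudelson and R. Vershynin [13].

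The difficulty is to compare the sampled energy with the true energy for infinitely many functions at once. The usual approach approximates these functions by members of finite nets at many scales. Much of the work then goes into controlling the approximation errors and linking the scales.

Here we replace approximation by an identity, which comes from an unbiased estimator for the square of a mean. The proof needs no covering numbers, chaining inequality, symmetrization or concentration inequality for suprema. It gives the theorem for all values of the parameters and saves one logarithmic factor. It also gives the restricted isometry estimate [12, Theorem 8.4], including its numerical constants.

Elementary probability is the only prerequisite. The sources of the ideas are recorded in Section 5.5.

## 2 Recovery by $\ell_1$-minimization

### 2.1 Notation

We write $[N]=\{1,\dots,N\}$. For $\mathbf x\in\mathbb C^N$ and $S\subset[N]$, the vector $\mathbf x_S$ agrees with $\mathbf x$ on $S$ and vanishes elsewhere. A vector is $s$-sparse if at most $s$ of its entries are nonzero, and $\sigma_s(\mathbf x)_1$ is the $\ell_1$-distance from $\mathbf x$ to the $s$-sparse vectors. For $r\ge1$ and $B\in\mathbb C^{m\times N}$ put

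$$
T_r=\{\mathbf x\in\mathbb C^N:\|\mathbf x\|_2=1,\ \|\mathbf x\|_1\le\sqrt r\},\qquad
\Delta_r(B)=\max_{\mathbf x\in T_r}\big|\|B\mathbf x\|_2^2-1\big|.
$$

Every $s$-sparse unit vector lies in $T_s$. Hence the restricted isometry constant $\delta_s$ of $B$, which is the same maximum taken over $s$-sparse unit vectors, is at most $\Delta_s(B)$.

### 2.2 A Recovery Condition

The following argument is standard; compare [10].

**Proposition 2.1.** *Let $s\in[N]$ and suppose $\Delta_{9s}(B)\le3/4$. Let $\mathbf x\in\mathbb C^N$ and $\|B\mathbf x-\mathbf y\|_2\le\eta$. Then every minimizer $\mathbf x^\#$ of $\|\mathbf z\|_1$ subject to $\|B\mathbf z-\mathbf y\|_2\le\eta$ satisfies*

$$
\|\mathbf x-\mathbf x^\#\|_2\le\max\Big\{\frac{2\sigma_s(\mathbf x)_1}{\sqrt s},\,4\eta\Big\}.
$$

*Proof.* Put $\mathbf v=\mathbf x^\#-\mathbf x$ and let $S$ index $s$ entries of $\mathbf x$ of largest modulus. Minimality gives

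$$
\|\mathbf x_S\|_1+\|\mathbf x_{S^c}\|_1\ge\|\mathbf x+\mathbf v\|_1\ge\|\mathbf x_S\|_1-\|\mathbf v_S\|_1+\|\mathbf v_{S^c}\|_1-\|\mathbf x_{S^c}\|_1 ,
$$

so that

$$
\|\mathbf v\|_1\le2\|\mathbf v_S\|_1+2\|\mathbf x_{S^c}\|_1\le2\sqrt s\,\|\mathbf v\|_2+2\sigma_s(\mathbf x)_1 .
$$

If $\|\mathbf v\|_1\ge3\sqrt s\|\mathbf v\|_2$, this yields $\|\mathbf v\|_2\le2\sigma_s(\mathbf x)_1/\sqrt s$. Otherwise $\mathbf v/\|\mathbf v\|_2\in T_{9s}$, and $\frac12\|\mathbf v\|_2\le\|B\mathbf v\|_2\le2\eta$. □

## 3 Sampling in Bounded Orthonormal Systems

### 3.1 The Setting

Let $(\mathcal D,\nu)$ be a probability space. Let $\psi_1,\dots,\psi_N:\mathcal D\to\mathbb C$ be orthonormal in $L^2(\nu)$, and suppose that for some $K\ge1$,

$$
|\psi_j(t)|\le K\qquad\text{for all }t\in\mathcal D,\ j\in[N].
$$

Draw $t_1,\dots,t_m$ independently from $\nu$ and form the sampling matrix

$$
A=(\psi_j(t_\ell))_{\ell\in[m],\,j\in[N]}. \tag{3.1}
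$$

The basic example is the trigonometric system, where $K=1$.

### 3.2 Uniform Recovery

The result to be proved is [12, Theorem 4.4].

**Theorem 3.1.** *There are universal constants $C,D>0$ with the following property. Let $2\le s\le N$, $m\ge2$ and $\varepsilon\in(0,1)$ satisfy*

$$
\frac m{\ln(m)}\ge CK^2s\ln^2(s)\ln(N),\qquad m\ge DK^2s\ln(\varepsilon^{-1}). \tag{3.2}
$$

*Then, outside an event of probability at most $\varepsilon$, the matrix (3.1) has this property: for all $\mathbf x\in\mathbb C^N$, $\eta\ge0$ and $\mathbf y=A\mathbf x+\mathbf e$ with $\|\mathbf e\|_2\le\eta\sqrt m$, every solution $\mathbf x^\#$ of*

$$
\min_{\mathbf z\in\mathbb C^N}\|\mathbf z\|_1\quad\text{subject to}\quad\|A\mathbf z-\mathbf y\|_2\le\eta\sqrt m
$$

*obeys*

$$
\|\mathbf x-\mathbf x^\#\|_2\le2\,\frac{\sigma_s(\mathbf x)_1}{\sqrt s}+4\eta .
$$

*In particular, each $s$-sparse $\mathbf x$ is the unique minimizer of $\|\mathbf z\|_1$ subject to $A\mathbf z=A\mathbf x$.*

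The proof is given in Section 5.

**Remark 3.2.** We will only use the weaker assumption

$$
m\ge2560\,K^2s\,\big(750\ln^2(144s)\ln(5N)+\ln(\varepsilon^{-1})\big), \tag{3.3}
$$

which has no factor $\ln(m)$ and is sufficient for $s=1$ as well. The restriction $s\ge2$ is implicit in [12], since the first condition in (3.2) is void for $s=1$. The constants have not been optimized.

The proof in [12] follows [13]. It combines symmetrization, Dudley's inequality, two covering number estimates and Bousquet's form of Talagrand's concentration inequality. S. Dirksen [7] replaced the last ingredient by a tail bound from generic chaining, while keeping the entropy estimate of [13].

Following J. Bourgain [3], I. Haviv and O. Regev [8] gave an elementary proof for subsampled unitary matrices, with $s\ln^2(s)\ln(N)$ rows up to a factor depending on $K$ and on the distortion $\delta$. They use a hierarchy of nets that are accurate outside exceptional sets of rows. Their shorter argument costs a factor $\delta^{-4}$, and a further telescoping construction brings this close to $\delta^{-2}$. S. Brugiapaglia, S. Dirksen, H. C. Jung and H. Rauhut [4] obtained the order $\delta^{-2}K^2s\ln^2(K^2s/\delta)\ln(eN)$ for general systems by a chaining argument. Because of the squared logarithm of $K$, this bound does not contain (3.2) when $K$ is very large compared with $s$.

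Recently W. Burstein, A. Iosevich and B. Krause [5] reached the order $\delta^{-5}s\ln(2s/\delta)\ln(2eN/s)$ for unitary matrices whose entries have equal modulus. They use entropic mirror descent and count its correction records on a double sample. For fixed $\delta$ their bound is better than ours by a logarithm, and it matches the lower bound of [2] in the range where the latter applies. We do not recover that improvement.

## 4 Tools from Probability

Hoeffding's inequality [9] states that the average of $M$ independent random variables with values in $[-1,1]$ differs from its mean by more than $u$ with probability at most $2e^{-Mu^2/2}$. Apply this to real and imaginary parts. For the average $W$ of $M$ independent random variables in the closed unit disc $\mathbb D\subset\mathbb C$, it gives

$$
\mathbb P(|W-\mathbb EW|>u)\le4e^{-Mu^2/4},\qquad u>0. \tag{4.1}
$$

For a bounded measurable function $h:\mathcal D\to\mathbb R$ we write

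$$
\nu(h)=\int_{\mathcal D}h\,d\nu,\qquad\nu_m(h)=\frac1m\sum_{\ell=1}^mh(t_\ell).
$$

The second tool is a self-normalized inequality, see B. Bercu and A. Touati [1]. We include its proof.

**Lemma 4.1.** *For such a function $h$ and for $\lambda,u>0$, with probability at least $1-2e^{-u}$,*

$$
|(\nu_m-\nu)(h)|\le\frac\lambda2(\nu_m+\nu)(h^2)+\frac u{\lambda m}.
$$

*Proof.* Replacing $h$ by $\lambda h$, we may take $\lambda=1$. For real $y$ we have $e^{y-y^2/2}\le1+y+y^2/2$. Indeed, $\ln(1+y+y^2/2)-y+y^2/2$ vanishes at $0$, and its derivative $y(2+y+y^2)/(2+2y+y^2)$ has the sign of $y$. By independence,

$$
\mathbb E\,e^{m\nu_m(h-h^2/2)}\le\big(1+\nu(h+h^2/2)\big)^m\le e^{m\nu(h+h^2/2)}.
$$

By Markov's inequality, $\nu_m(h-h^2/2)>\nu(h+h^2/2)+u/m$ has probability at most $e^{-u}$. The same holds for $-h$. □

## 5 Proof of the Uniform Recovery Result

We deduce Theorem 3.1 from the following restricted isometry estimate.

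**Theorem 5.1.** *Let $A$ be the matrix (3.1), let $r\ge1$ and let $\delta,\varepsilon\in(0,1)$. If*

$$
m\ge160\,\delta^{-2}K^2r\,\big(750\ln^2(16r)\ln(5N)+\ln(\varepsilon^{-1})\big), \tag{5.1}
$$

*then $\Delta_r(A/\sqrt m)\le\delta$ with probability at least $1-\varepsilon$.*

### 5.1 Start of the Proof

Write $f_{\mathbf x}=\sum_jx_j\psi_j$. By orthonormality,

$$
\Delta:=\Delta_r(A/\sqrt m)=\max_{\mathbf x\in T_r}\big|(\nu_m-\nu)(|f_{\mathbf x}|^2)\big|.
$$

Put $R=K\sqrt{2r}$ and consider the $4N$ functions

$$
\mathcal G=\{\pm\psi_j/K,\ \pm i\psi_j/K:\ j\in[N]\},
$$

which take values in $\mathbb D$. For $\mathbf x\in T_r$ we have $\sum_j(|\operatorname{Re}x_j|+|\operatorname{Im}x_j|)\le\sqrt{2r}$. Since $\mathcal G$ is symmetric, $f_{\mathbf x}/R$ lies in its convex hull. Thus there is a random element $g$ of $\mathcal G$, with law depending on $\mathbf x$, such that

$$
\mathbb E_g\,g(t)=f_{\mathbf x}(t)/R\qquad\text{for all }t\in\mathcal D. \tag{5.2}
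$$

We want to express $|f_{\mathbf x}(t)|^2$ through independent copies of $g(t)$, using few copies where $|f_{\mathbf x}(t)|$ is large. This is a question about scalar random variables.

### 5.2 The Key Lemma

**Lemma 5.2.** *Let $J\ge1$ be an integer and let $M_n=600J\,4^n$. There are Borel functions $H_n:\mathbb D^{3M_n}\to[-1,1]$, $n=0,\dots,J$, with the following property. If $Z_1,Z_2,\dots$ are independent and identically distributed in $\mathbb D$, with $\mu=\mathbb EZ_1$ and $w=(\mathbb E|Z_1|^2)^{1/2}$, then $H_n=H_n(Z_1,\dots,Z_{3M_n})$ satisfy*

$$
\sum_{n=0}^J\mathbb EH_n=|\mu|^2,\qquad\sum_{n=0}^J4^n\,\mathbb EH_n^2\le5\big(|\mu|^2+4^{-J}w^2\big). \tag{5.3}
$$

*Proof.* Cut $Z_1,\dots,Z_{3M_n}$ into three consecutive blocks of length $M_n$, and call their averages $W_n,U_n,V_n$, in this order. Let $\tau$ be the first $n\in\{0,\dots,J-1\}$ with $|W_n|>2^{-n}/3$, and let $\tau=J$ if there is none. Define

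$$
H_n=I_{\{\tau=n\}}\operatorname{Re}(U_n\overline{V_n}).
$$

This definition does not involve the law of $Z_1$.

The event $\{\tau=n\}$ depends only on $Z_1,\dots,Z_{M_n}$, so $I_{\{\tau=n\}}$, $U_n$ and $V_n$ are independent. Hence $\mathbb EH_n=\mathbb P(\tau=n)|\mu|^2$, which proves the identity.

Since $w\le1$, we have $\mathbb E|U_n|^2=\mathbb E|V_n|^2\le|\mu|^2+w^2/M_n\le|\mu|^2+4^{-n}w/6$. Independence therefore gives

$$
\sum_{n=0}^J4^n\,\mathbb EH_n^2\le\mathbb EY^2,\qquad\text{where }Y=2^\tau|\mu|^2+2^{-\tau}w/6 .
$$

Put $\rho=\max\{|\mu|,2^{-J}w\}$. We always have $Y\le2^J|\mu|+w\le2^{J+1}\rho$. Let $E$ be the event that $|W_n-\mu|\le2^{-n}/6$ for all $n<J$. By (4.1), together with $4J\le4^J$ and $e^{25/6}>64$,

$$
\mathbb P(E^c)\le4Je^{-25J/6}\le16^{-J}\le4^{-J-1}.
$$

On $E$, each of the two terms of $Y$ is at most $\rho$:

- If $\tau>0$, the test at $\tau-1$ failed, so $|\mu|\le2^{1-\tau}(\frac13+\frac16)=2^{-\tau}$. The bound $|\mu|\le2^{-\tau}$ also holds if $\tau=0$. Thus the first term is at most $|\mu|$.
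- If $\tau<J$, the test at $\tau$ succeeded, so $|\mu|\ge2^{-\tau}/6$ and the second term is at most $|\mu|$. If $\tau=J$, the second term is at most $2^{-J}w$.

Consequently $\mathbb EY^2\le4\rho^2+4^{J+1}\rho^2\,\mathbb P(E^c)\le5\rho^2$. □

### 5.3 Completing the Proof of Theorem 5.1

Let $J\ge1$ be the least integer with $4^J\ge2r$, and set

$$
\theta=\delta/30,\qquad u_n=3M_n\ln(5N)+\ln(\varepsilon^{-1}).
$$

For $n=0,\dots,J$, let $\mathcal H_n$ be the family of all functions

$$
t\mapsto H_n\big(g_1(t),\dots,g_{3M_n}(t)\big),\qquad g_1,\dots,g_{3M_n}\in\mathcal G. \tag{5.4}
$$

It has at most $(4N)^{3M_n}$ members and depends neither on $\mathbf x$ nor on the sampling points. By Lemma 4.1 with $\lambda=4^n\theta$ and the union bound,

$$
|(\nu_m-\nu)(h)|\le\frac\theta2(\nu_m+\nu)(4^nh^2)+\frac{4^{-n}u_n}{\theta m}\qquad\text{for all }n\le J,\ h\in\mathcal H_n, \tag{5.5}
$$

except with probability at most $2\varepsilon\sum_n(4/5)^{3M_n}\le\varepsilon$. From now on, fix sampling points for which (5.5) holds.

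Let $\mathbf x\in T_r$. Take independent copies $g_1,g_2,\dots$ of the random function in (5.2), and let $h_n\in\mathcal H_n$ be the resulting function (5.4). For each $t\in\mathcal D$, Lemma 5.2 with $Z_k=g_k(t)$ gives

$$
\sum_{n=0}^J\mathbb E_gh_n(t)=\frac{|f_{\mathbf x}(t)|^2}{R^2},\qquad
\sum_{n=0}^J4^n\,\mathbb E_gh_n(t)^2\le\frac5{R^2}\Big(|f_{\mathbf x}(t)|^2+\mathbb E_g|Kg(t)|^2\Big),
$$

where we used $4^{-J}\le K^2/R^2$.

Insert $h_n$ into (5.5), take the expectation $\mathbb E_g$ and sum over $n$. This expectation is a finite weighted sum, so it commutes with $\nu$ and $\nu_m$. The triangle inequality yields

$$
\big|(\nu_m-\nu)(|f_{\mathbf x}|^2)\big|\le\frac{5\theta}2(\nu_m+\nu)\Big(|f_{\mathbf x}|^2+\mathbb E_g|Kg|^2\Big)+\frac{R^2}{\theta m}\sum_{n=0}^J4^{-n}u_n .
$$

By the definition of $\Delta$, we have $(\nu_m+\nu)(|f_{\mathbf x}|^2)\le2+\Delta$. The same bound holds for $|Kg|^2$, because this is one of the functions $|\psi_j|^2$ and $T_r$ contains the canonical basis vectors. Taking the maximum over $\mathbf x\in T_r$ gives

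$$
\Delta\le\frac\delta6(2+\Delta)+\frac{60K^2r}{\delta m}\sum_{n=0}^J4^{-n}u_n. \tag{5.6}
$$

It remains to insert the parameters. Since $4^J<8r$, we have $J(J+1)\le(J+\frac12)^2\le\log_4^2(16r)$. Therefore

$$
\sum_{n=0}^J4^{-n}u_n\le1800J(J+1)\ln(5N)+\tfrac43\ln(\varepsilon^{-1})\le\tfrac43\big(750\ln^2(16r)\ln(5N)+\ln(\varepsilon^{-1})\big).
$$

By (5.1), the last term in (5.6) is at most $\delta/2$. Hence $\Delta\le5\delta/6+\Delta/6$, that is, $\Delta\le\delta$. □

### 5.4 Proof of Theorem 3.1

For $s,N,m\ge2$ we have $\ln(144s)\le9\ln(s)$, $\ln(5N)\le4\ln(N)$ and $\ln(m)\ge\ln(2)$. Thus (3.2) implies (3.3) for $D=5120$ and a suitable universal $C$. Condition (3.3) is (5.1) with $r=9s$ and $\delta=3/4$, so $\Delta_{9s}(A/\sqrt m)\le3/4$ with probability at least $1-\varepsilon$. Now apply Proposition 2.1 to $A/\sqrt m$ and $\mathbf y/\sqrt m$. Exact recovery is the case $\eta=\sigma_s(\mathbf x)_1=0$. □

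### 5.5 Notes

Theorem 5.1 also contains [12, Theorem 8.4]. That result asserts, for $\delta\le1/2$, that $A/\sqrt m$ has $\delta_s\le\delta$ with probability at least $1-\varepsilon$ when

$$
\frac m{\ln(10m)}\ge50\,963\,\delta^{-2}K^2s\ln^2(100s)\ln(4N),\qquad m\ge456\,\delta^{-2}K^2s\ln(\varepsilon^{-1}).
$$

The first condition forces $\ln(10m)\ge10$. As $\ln(5N)\le2\ln(4N)$, each of the two summands on the right of (5.1), with $r=s$, is then at most $m/2$. Compared with the bound in [4], condition (5.1) has neither $K$ nor $\delta$ inside a logarithm.

Several ideas in the proof come from earlier work.

- The random function (5.2) is the starting point of Maurey's empirical method [11]. It was brought to this problem in [13], where one also finds the device of bounding $\Delta$ in terms of itself.
- Using fewer terms at points where the function is large goes back to [3, 8]. The rule defining $\tau$ is closely modeled on the level sets of Haviv and Regev [8, Section 3], whose proof is the nearest predecessor of this one.
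- Proving an inequality for all outcomes of Maurey's sampling and then averaging it is the method of the margin bound of R. Schapire, Y. Freund, P. Bartlett and W. S. Lee [14].
- Letting a pilot sample determine the size of a further sample is the idea of C. Stein's two-stage procedure [15].

What appears to be new is Lemma 5.2 and its use here. In [8], the approximant that selects the level also supplies the value of the function, so its errors must be made small in terms of $\delta$ and then tracked. In Lemma 5.2 the value comes from two fresh, independent averages. A wrong choice of level then causes no bias and affects only a second moment, which is needed only up to a constant factor. For this reason the families $\mathcal H_n$ do not depend on $\delta$, and the factor $\delta^{-2}$ is obtained without telescoping between scales.
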